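# On Degrees of Freedom of Non-Linear Deterministic Interference Channels: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the theorem of Jafarian and Vishwanath that the $K$-user channel $Y_i=X_i\sum_{j\ne i}X_j$ over a prime field has exactly $K/2$ degrees of freedom (DoF). The proof covers every $K\ge2$. One user adds 1 to its symbol, the others repeat theirs, and decoding takes one subtraction and at most one division. We also treat the two other channel classes for which those authors state that $K/2$ is achievable. For one, a single-slot scheme achieves $K-1$. For the other, the statement is false over prime fields for every $K\ge4$, but it has a short proof if the outputs are unreduced integers.

## I. INTRODUCTION

Interference alignment gives each user of a generic time-varying Gaussian interference channel half a degree of freedom [2]. It has also been studied for linear deterministic and finite-field channels [3], [4], [5]. In [1], Jafarian and Vishwanath consider three classes of polynomial channels over a prime field, called Models I, II and III. They state that each has at least $K/2$ DoF.

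Their one exact characterization of a whole class is [1, Theorem 4]: Model III has exactly $K/2$ DoF. They single out its proof as the most involved of the three and give it only for $K=3$. Each receiver solves a quadratic congruence and chooses among the candidate roots by a case analysis modulo 5, using a tailored codebook and primes in an arithmetic progression. We know of no later proof.

Our main purpose is to prove this theorem for all $K\ge2$ without any of these steps. If User 1 alone adds 1 to its input, then the output at every other receiver changes by exactly that receiver's desired symbol. The output at Receiver 1 changes by exactly the factor that multiplies its desired symbol. This is the whole alignment scheme, and the converse is a counting argument. The complete proof consists of Section IV and Section V-C.

We also revisit the other two classes. For Model II, a simpler scheme improves $K/2$ to $K-1$. For Model I, the statement of [1, Theorem 2] cannot be proved as it stands: for every $K\ge4$ we exhibit a channel in the class with at most $K/3$ DoF. The argument in [1] treats the outputs as unreduced integers. We prove the $K/2$ bound for that variant, without primitive roots or Dirichlet's theorem, and a weaker bound over the field.

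Several ingredients are borrowed. In [1], all users add 1 to their symbols in the scheme for Model III, while User 1 alone changes its symbol in the scheme for Model II. Our scheme combines these two ideas. Cancelling interference by repetition over two slots is familiar from linear channels [6], [7], [8]. The converse for Model III repairs the genie argument of [1]. The converse for our counterexample adapts the successive decoding argument of Cadambe and Jafar [6, Theorem 1]. Invertible sets, and signalling with multiples of an auxiliary prime, are from [1].

Sections II and III fix the model and the definitions. Section IV proves the upper bound, Section V treats the three classes, and Section VI concludes.

## II. DETERMINISTIC CHANNEL MODEL

Fix $K\ge2$ and a polynomial $h\in\mathbb Z[X_1,\dots,X_K]$. For a prime $q$, User $i$ sends $X_i\in\mathbb Z_q$ and Receiver $i$ observes

$$Y_i=h(X_i,X_{i+1},\dots,X_{i+K-1})\in\mathbb Z_q. \tag{1}$$

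User indices are taken modulo $K$. The three classes of [1] are as follows.

- *Model I:* $h=aX_1^d+h'$, where $a\ne0$, $d\ge1$, and every monomial of $h'$ has total degree greater than $d$.
- *Model II:* $h=f(X_1)+g(X_2,\dots,X_K)$, where $f$ is non-constant. For infinitely many $q$, there is a $t\in\mathbb Z_q$ such that $g$ vanishes whenever one of its arguments equals $t$.
- *Model III:* $h=X_1(X_2+\dots+X_K)$.

The requirement that $f$ be non-constant is implicit in [1]. Without it, $Y_i$ does not depend on $X_i$.

## III. PRELIMINARIES AND DEFINITIONS

In a code of length $n$, User $i$ maps a message $W_i\in\{1,\dots,M_i\}$ to a word in $\mathbb Z_q^n$, and Receiver $i$ estimates $W_i$ from its $n$ outputs. The messages are independent and uniform. We call a tuple $(W_1,\dots,W_K)$ *good* if all $K$ estimates are correct. The error probability is the fraction of tuples that are not good.

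**Definition 1** (Degrees of Freedom). *Rates $(R_1,\dots,R_K)$ are achievable if there are codes with $n\to\infty$, error probability tending to zero, and $\liminf\frac1n\log M_i\ge R_i$ for all $i$. Let $C(q)$ be the supremum of $\sum_iR_i$ over achievable rates. Then*

$$\mathrm{DoF}=\limsup_{q\to\infty}\frac{C(q)}{\log q}.$$

Every scheme below uses one or two slots, makes no errors, and can be repeated to give longer codes. Every upper bound allows vanishing error. The results therefore also hold if achievability is defined with zero error.

The next fact is used only for Models I and II.

**Lemma 1.** *A polynomial of degree $d\ge1$ over a prime field $\mathbb Z_p$ is injective on some set of at least $p/d$ elements.*

*Proof:* Each value has at most $d$ preimages, so at least $p/d$ values are taken. Keep one preimage of each. ∎

## IV. UPPER-BOUND

In [1], the converse for Model III is deduced from a general bound, [1, Theorem 1]. That bound overlooks that the coefficient of an input can vanish, and it fails in general (see Example 1). We therefore prove the converse directly.

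**Lemma 2.** *Let $A$ be a non-empty set of users, and let $\varphi(X_1,\dots,X_K)$ be a function taking at most $L$ values. For a code, let $Z$ be the sequence of values of $\varphi$ in the $n$ slots. Suppose that, for every code, each good tuple can be recovered from $Z$ and $(W_j)_{j\notin A}$. Then*

$$C(q)\le\frac K{|A|}\log L.$$

*Proof:* If the error probability is $\epsilon$, counting good tuples gives

$$(1-\epsilon)\prod_{i=1}^KM_i\le L^n\prod_{j\notin A}M_j .$$

Hence all achievable rates satisfy $\sum_{i\in A}R_i\le\log L$. By the cyclic symmetry of (1), the same holds for $A+1,\dots,A+K-1$. Adding these $K$ inequalities counts each rate $|A|$ times. ∎

**Theorem 1.** *For Model III, $C(q)\le\frac K2\log(2q)$.*

*Proof:* Apply Lemma 2 with $A=\{1,2\}$, $L=2q$, and

$$\varphi=\begin{cases}(1,Y_1)&\text{if }X_1\ne0,\\(0,X_2)&\text{if }X_1=0.\end{cases}$$

Suppose we are given $Z$ and $W_3,\dots,W_K$ for a good tuple. Since $Y_1=0$ whenever $X_1=0$, the sequence $Z$ gives all the outputs of Receiver 1. Its decoder gives $W_1$, and hence $X_1$ in every slot. Where $X_1=0$, we read $X_2$ from $Z$. Elsewhere, $X_2=Y_1/X_1-\sum_{j\ge3}X_j$. All inputs are now known, so we can compute the outputs of Receiver 2 and decode $W_2$. ∎

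## V. ACHIEVABILITY: MAIN RESULTS

The three subsections are independent of one another and follow the order of [1].

### A. Channel Model I

The decoder in [1] reduces $Y_i$ modulo $p^{d+1}$, for an auxiliary prime $p$, to remove $h'$. This is valid for the integer value of $h$. In (1), however, that value has already been reduced modulo $q$, which destroys divisibility by $p$. The following theorem shows that the distinction matters.

**Theorem 2.** *Let $h$ belong to Model I and have total degree $D$.*

*(a) If the inputs lie in $\{0,\dots,q-1\}$ and the receivers observe the integer value of $h$, then $\mathrm{DoF}\ge K/2$.*

*(b) For the channel (1), $\mathrm{DoF}\ge K/(2D-d)$.*

*(c) For every $K\ge4$, the channel (1) given by the Model I polynomial*

$$h=X_1+X_2^2+(X_3+X_4^2)^2+\sum_{j=5}^KX_j^2 \tag{2}$$

*has $\mathrm{DoF}\le K/3$.*

*Proof of (a) and (b):* Let $p>|a|$ be a prime. By Lemma 1, the map $u\mapsto au^d \bmod p$ is injective on a set $U\subseteq\{0,\dots,p-1\}$ with $|U|\ge p/d$.

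**Encoding:** User $i$ has a message $u_i\in U$ and sends $pu_i$.

**Decoding:** Every monomial of $h'$ has degree greater than $d$. So the integer $N_i=p^{-d}h(pu_i,\dots,pu_{i+K-1})$ satisfies

$$N_i\equiv au_i^d\pmod p.$$

A receiver that learns $N_i$ therefore learns $u_i$, at a rate of at least $\log(p/d)$.

To choose $p$, we use Bertrand's postulate [9]: for every real $x\ge2$, there is a prime in $(x/2,x]$. In both cases below, $x\to\infty$ with $q$, so $p>|a|$ for large $q$.

For (a), take $x=\sqrt q$. Then $pu_i<q$ and $N_i=Y_i/p^d$. Each rate is at least $\frac12\log q-O(1)$.

For (b), let $B$ be the sum of the absolute values of the coefficients of $h$, and take $x=(q/(3B))^{1/(2D-d)}$. Then $p<q$ and $|N_i|\le Bp^{2D-d}\le q/3$. Thus $N_i$ is determined by its residue modulo $q$, which is $p^{-d}Y_i$. Each rate is at least $\frac1{2D-d}\log q-O(1)$. ∎

*Proof of (c):* Let $q$ be odd and put $V=X_3+X_4^2$. From (1) and (2),

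$$Y_1=V^2+F,\qquad Y_3=V+G, \tag{3}$$

where neither $F$ nor $G$ involves $X_3$ or $X_4$. For $v\in\{0,\dots,q-1\}$, let the bit $s(v)$ record whether $v<q/2$. Then $v^2 \bmod q$ and $s(v)$ together determine $v$.

Apply Lemma 2 with $A=\{1,3,4\}$, $L=4q$, and $\varphi=(Y_1,s(V),s(X_4))$. Given $Z$ and the messages outside $A$, we recover a good tuple as follows.

1) Decode $W_1$ from the outputs of Receiver 1. Now $F$ and $G$ are known in every slot.
2) By (3), we obtain $V^2$, then $V$, then $Y_3$ in every slot. Decode $W_3$.
3) We obtain $X_4^2=V-X_3$, and then $X_4$. All inputs are now known, so we can compute $Y_4$ and decode $W_4$.

Hence $C(q)\le\frac K3\log(4q)$. ∎

### B. Channel Model II

**Theorem 3.** *Every channel in Model II has $\mathrm{DoF}\ge K-1\ge K/2$.*

*Proof:* Let $d=\deg f$. Take a prime $q$ for which $t$ exists and which does not divide the leading coefficient of $f$. By Lemma 1, $f$ is injective on a set $\mathcal C\subseteq\mathbb Z_q$ with $|\mathcal C|\ge q/d$.

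**Encoding:** User 1 always sends $t$. Every other user sends a message $X_i\in\mathcal C$.

**Decoding:** At Receiver $i\ne1$, one argument of $g$ equals $t$. So $Y_i=f(X_i)$, which determines $X_i$.

Thus $C(q)\ge(K-1)\log(q/d)$ for infinitely many $q$. ∎

Example 1: For $K=3$, the channel $h=X_1+X_2X_3$ has $\mathrm{DoF}\ge2$, although $X_2$ has degree one in $h$. This contradicts the upper bound $3/2$ given by [1, Theorem 1 and Example 2].

### C. Channel Model III

Here $Y_i=X_i\sum_{j\ne i}X_j$.

**Theorem 4.** *For Model III with any $K\ge2$ and any prime $q\ge K$,*

$$\frac K2\log\left\lfloor\frac qK\right\rfloor\le C(q)\le\frac K2\log(2q).$$

*In particular, $\mathrm{DoF}=K/2$.*

*Proof:* The upper bound is Theorem 1. For the lower bound, User $i$ has a message $X_i\in\{1,\dots,\lfloor q/K\rfloor\}$. The integer $S=X_2+\dots+X_K$ lies strictly between $0$ and $q$, so $S\ne0$ in $\mathbb Z_q$.

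**Encoding:** In two slots, User 1 sends $X_1$ and then $X_1+1$. Every other user sends $X_i$ twice.

**Decoding:** Let $Y_{i,1}$ and $Y_{i,2}$ be the two outputs at Receiver $i$.

*Receiver $i\ne1$:* The factor multiplying $X_i$ increases by 1, so

$$X_i=Y_{i,2}-Y_{i,1}.$$

*Receiver 1:* The outputs are $X_1S$ and $(X_1+1)S$, so

$$X_1=\frac{Y_{1,1}}{Y_{1,2}-Y_{1,1}}.$$

Every user thus achieves the rate $\frac12\log\lfloor q/K\rfloor$ with zero error. ∎

**Remark 1.** In [1], all three users add 1. Both factors of each output then change, which is what produces a quadratic equation. The codebook of [1], made of integers $20m+4$, does not in fact separate its two roots: the message triples $(4,24,24)$ and $(24,4,4)$ both give Receiver 1 the outputs $(192,250)$. In the scheme above only one factor of each output changes, so there are no roots to separate.

## VI. CONCLUSION

Changing the input of a single user achieves the optimal $K/2$ DoF of Model III for every $K\ge2$. Fixing the input of a single user achieves $K-1$ DoF in Model II. This proves Theorems 3 and 4 of [1] in full.

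For Model I, the bound $K/2$ holds with integer outputs, but over prime fields it has a counterexample for every $K\ge4$. For $K=2$ it holds over prime fields too, by letting User 2 send $0$ and applying Lemma 1 to $h(X_1,0)$. We have not decided the prime-field case $K=3$.
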